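\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Mset}{M_{\mathrm{set}}}
\newcommand{\Mmult}{M_{\mathrm{mult}}}
\newcommand{\KO}{\widetilde{KO}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prt}{par}

\begin{document}

\title{The embedding dimension of three-dimensional point clouds \\ and immersions of configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many continuous permutation-invariant features are needed to determine a cloud of $n$ points in $\R^3$. The known bounds are $3n$ and $6n-3$. We prove that for clouds of distinct points the answer is $4n-O(\log n)$, and that it is exactly $4n-1$ when $n$ is a power of two. We obtain equally sharp results in $\R^5$ and $\R^9$. When points in $\R^3$ may coincide, we show that the answer lies between $4n-1$ and $5n$. It follows that the minimal latent dimension of invariant autoencoders for separated three-dimensional clouds is asymptotic to $4n$, and that universal Deep Sets networks on $\R^3$ must pool at least $4n-5$ features.
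\end{abstract}

\maketitle

\section{Introduction}

A basic question in learning from point clouds is how many numbers are needed to describe a cloud continuously, without reference to the order of its points and without losing information.

A cloud is an element $x=(x_1,\ldots,x_n)$ of $(\R^d)^n$. The symmetric group $S_n$ permutes the points, and we compare clouds by
$$
\dist(x,y):=\min_{\pi\in S_n}|x-\pi y|,
$$
where $|\cdot|$ is the Euclidean norm on $\R^{nd}$. An $S_n$-invariant map $f$ with values in $\R^M$ is \emph{separating} if $f(x)=f(y)$ implies $\dist(x,y)=0$. Its components are called features, and $M$ is its embedding dimension. Write
$$
F:=\{x\in(\R^d)^n \mid x_i\neq x_j \text{ for } i\neq j\}
$$
for the clouds of distinct points, such as the atoms of a molecule. Let $\Mset(n,d)$ be the least $M$ for which there is a continuous separating map $F\to\R^M$. Let $\Mmult(n,d)$ be the corresponding number for multisets, that is, for maps defined on all of $(\R^d)^n$.

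Separating maps are the standard route to universality for invariant architectures. The best known of these is the Deep Sets network of Zaheer et al.\ \cite{Zaheer},
\begin{equation}\label{deepsets}
x\mapsto \rho\Big(\sum_{i=1}^n\phi(x_i)\Big),
\end{equation}
where $\phi$ and $\rho$ are ordinary neural networks. Separating maps also serve as the aggregation step of maximally expressive graph networks \cite{Amir, Joshi}.

For $d=1$ and $d=2$, the first $n$ real or complex power sums are separating, and the minimal embedding dimension is $nd$. For general $d$, invariance of domain gives the lower bound $nd$, as noted by Joshi et al.\ \cite{Joshi} and Amir et al.\ \cite{Amir}. Dym--Gortler \cite{DG} showed that $2nd+1$ features suffice, and Balan--Haghani--Singh \cite{BHS} that $2nd$ do. Dym--Wellershoff--Tsoukanis--Levy--Balan \cite{DWTLB} lowered this to $(2n-1)d$ and drew attention to the remaining gap. In three dimensions, the case of most applications, these results give
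\begin{equation}\label{known}
3n\le \Mset(n,3)\le \Mmult(n,3)\le 6n-3.
\end{equation}

There is a similar gap for the dimension of the pooled vector $\sum_i\phi(x_i)$ that is needed in (\ref{deepsets}) to approximate all continuous invariant scalar functions. It equals $n$ when $d=1$, by Wagstaff et al.\ \cite{Wagstaff}. In general it is at most $2nd+1$ \cite{DG}, and Syed--Nambiar--Siegel \cite{SNS} recently proved that it is at least $d(n-1)$.

Both sides of (\ref{known}) come from counting dimensions, and we show that neither has the right leading term. Let $\alpha(n)\le \log_2 n+1$ be the number of ones in the binary expansion of $n$, and let $\prt(n)\in\{0,1\}$ be the remainder of $n$ modulo $2$.

\begin{theorem}\label{thm-main}
Let $d\in\{3,5,9\}$ and $n\ge2$. Then
$$
2(d-1)n-(d-2)\alpha(n)\ \le\ \Mset(n,d)\ \le\ 2(d-1)n-(d-2)+\prt(n).
$$
The upper bound is attained by a map that is bi-Lipschitz for $\dist$ on every compact subset of $F$. Moreover, there exist an invariant compact set $A\subset F$ and $\ve_0>0$ such that, if $M$ is less than the lower bound, every continuous invariant map $A\to\R^M$ identifies two clouds $x,y$ with $\dist(x,y)\ge\ve_0$.

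In particular,
$$
4n-\alpha(n)\le\Mset(n,3)\le 4n,\qquad\text{and}\qquad \Mset(n,3)=4n-1\quad\text{if $n$ is a power of $2$.}
$$
\end{theorem}

For multisets we improve both sides of (\ref{known}) by a term linear in $n$.

\begin{theorem}\label{thm-mult}
For $n\ge3$,
$$
4n-\prt(n)\le\Mmult(n,3)\le 5n.
$$
The upper bound is attained by a piecewise linear map with finitely many pieces.
\end{theorem}

Such a map is computed exactly by a ReLU network \cite{Arora}. The two theorems show that for even $n$, multisets need strictly more features than sets.

To state the consequences for Deep Sets, let $C_\delta$ be the set of clouds in $[0,1]^3$ whose points are at least $\delta$ apart. We say that an encoder $E:C_\delta\to\R^M$ is \emph{$\ve$-decodable} if there is a function $D:\R^M\to(\R^3)^n$ with $\dist(D(E(x)),x)\le\ve$ on $C_\delta$.

\begin{corollary}\label{cor}
Let $d=3$ and $n\ge 2$.
\begin{enumerate}
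\item For all $\delta,\ve>0$, some network of the form (\ref{deepsets}) with $4n$ outputs is $\ve$-decodable on $C_\delta$. If $\delta$ and $\ve$ are small enough, no continuous invariant encoder with fewer than $4n-\alpha(n)$ outputs is.
\item There is a continuous invariant function $f_*:([0,1]^3)^n\to[0,1]$ such that for all $M<4n-5$, all continuous $\phi:[0,1]^3\to\R^M$ and all $\rho:\R^M\to\R$,
$$
\sup_x\Big|f_*(x)-\rho\Big(\sum_{i}\phi(x_i)\Big)\Big|\ge\frac12 .
$$
\end{enumerate}
\end{corollary}

The number $4n$ arises as follows. The quotient $B=F/S_n$ is a manifold with tangent bundle $d\xi$, the sum of $d$ copies of the rank $n$ permutation bundle $\xi$. One can squeeze $B$ into any neighborhood of a complex of dimension $(d-1)(n-1)$. In our range of dimensions this turns an immersion of $B$ into a separating map, so the problem is to find a complement to $d\xi$ of small rank. When $d=3$, a theorem of Cohen--Cohen--Kuhn--Neisendorfer \cite{CCKN} says that $4\xi$ is stably trivial up to odd torsion. Thus $\xi$ is a complement up to odd torsion, and we show that the odd torsion can be corrected while keeping the rank at most $n$. Conversely, a Stiefel--Whitney class of $\xi$ forces every continuous invariant map with fewer than $4n-\alpha(n)$ features to identify two clouds of the form $x+v$ and $x-v$.

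The closest topological work concerns $k$-regular and skew embeddings, where dual Stiefel--Whitney classes of multiples of $\xi$ have long been used to prove lower bounds; see Cohen--Handel \cite{CH} and Blagojevi\'c et al.\ \cite{BLZ, BCCLZ}. The lower bound in Theorem \ref{thm-main} is a variant of those computations. The main new points are the two upper bounds.

We do not determine the leading term for multisets, which lies between $4n$ and $5n$. Our upper bounds are also existence statements. They give no efficient formula for the features, and they do not bound the pooled dimension in (\ref{deepsets}).

Section \ref{sec-bundle} contains the result on odd torsion. In \S\ref{sec-construct} we construct the features for distinct points, and \S\ref{sec-two} gives a short version of the construction for two points. We prove Theorem \ref{thm-main} in \S\ref{sec-main}, Theorem \ref{thm-mult} in \S\ref{sec-mult} and Corollary \ref{cor} in \S\ref{sec-cor}.

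\section{A rank theorem for bundles that differ by odd torsion}\label{sec-bundle}

For a connected finite CW complex $X$, let $\KO(X)=[X,BO]$ be the group of stable classes of real vector bundles on $X$, and write $[\beta]$ for the class of a bundle $\beta$. The mechanism behind the next theorem is the one in Sjerve's work on lens spaces \cite{Sjerve}.

\begin{theorem}\label{thm-odd}
Let $k\ge1$ be odd, and let $X$ be a connected finite CW complex of dimension at most $2k+1$. If $\beta$ is a bundle of rank $k$ on $X$ and $\gamma\in\KO(X)$ has odd order, then $[\beta]+\gamma$ is the class of a bundle of rank $k$.
\end{theorem}

The proof rests on a classical fact about $O/O(k)$, the fiber of $BO(k)\to BO$.

\begin{lemma}\label{lem-stiefel}
If $k$ is odd, then $\pi_i(O/O(k))$ is a finite $2$-group for $1\le i\le 2k$.
\end{lemma}

\begin{proof}
For odd $m$, the space $O(m+2)/O(m)$ is the unit tangent bundle of the even-dimensional sphere $S^{m+1}$. Below degree $2m+1$, its only nonzero reduced integral homology group is $H_m=\Z/2$. For $m\ge3$ it is simply connected, so by Serre's form of the Hurewicz theorem its homotopy groups in degrees at most $2m$ are finite $2$-groups. For $m=1$ it is $\RP^3$, and the same holds. Now apply the exact sequences of the fibrations
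$$
O(m)/O(k)\to O(m+2)/O(k)\to O(m+2)/O(m),\qquad m=k,\,k+2,\,k+4,\ldots. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-odd}]
Choose an odd $q\geq 1$ with $q\gamma=0$. Let $\iota:(Y,y_0)\to BO$ be a CW model for the homotopy fiber of multiplication by $q$ on $BO$. Then $\gamma=\iota\circ\tilde\gamma$ up to homotopy, for some $\tilde\gamma:X\to Y$. By Bott periodicity, $\pi_i(Y)$ is $\Z/q$ for $i\equiv3\pmod 4$ and is zero otherwise. Hence $Y$ is simply connected, and its reduced homology groups are finite of odd order.

Pull back the fibration $BO(k)\to BO$ along
$$
X\times Y\to BO,\qquad (x,y)\mapsto [\beta](x)+\iota(y).
$$
The bundle $\beta$ gives a section over $X\times\{y_0\}$. The fiber $O/O(k)$ is connected and simple: it is simply connected for $k\ge 3$, and it is $SO$ for $k=1$. So the obstructions to extending the section over successive skeleta lie in the groups
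$$
H^{i+1}\big(X\times Y,\ X\times\{y_0\};\ \pi_i(O/O(k))\big).
$$
The local coefficients are pulled back from $X$, because $Y$ is simply connected. For $i\le 2k$ they are finite $2$-groups by Lemma \ref{lem-stiefel}, and $Y$ has no reduced cohomology with such coefficients. By induction over the cells of $X$, the obstruction groups vanish for $i\le2k$.

The section therefore extends over the $(2k+1)$-skeleton of $X\times Y$. The map $(\mathrm{id},\tilde\gamma):X\to X\times Y$ is homotopic to a map into this skeleton. Composing with the section lifts $[\beta]+\gamma$ to $BO(k)$.
\end{proof}

\section{Construction of the features}\label{sec-construct}

Let $n,d\ge2$. The group $S_n$ acts freely on $F$, so $B=F/S_n$ is a connected smooth manifold of dimension $nd$, and $\dist$ is a locally Euclidean metric on it. A separating map on $F$ is the same as an injective map on $B$. Define
$$
\xi:=F\times_{S_n}\R^n,\qquad h:=(d-1)(n-1).
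$$
Then $TB=d\xi$. Also $\xi=\zeta\oplus\R$, where $\zeta$ has rank $n-1$ and consists of the vectors whose coordinates sum to zero. This section is devoted to the following result.

\begin{theorem}\label{thm-key}
Let $d\in\{3,5,9\}$ and $M=2(d-1)n-(d-2)+\prt(n)$. Then there is an injective, locally bi-Lipschitz map $B\to\R^M$.
\end{theorem}

We will quote two theorems. The first is from \cite{CCKN}.

\begin{theorem}[Cohen--Cohen--Kuhn--Neisendorfer]\label{thm-cckn}
If $d$ is not divisible by $4$, the stable class of $\xi$ has order
$$
2^{r}\prod_{3\le p\le n}p^{\lfloor (d-1)/2\rfloor}.
$$
Here $p$ runs over primes, and $r$ is the number of integers in $\{1,\ldots,d-1\}$ congruent to $0,1,2$ or $4$ modulo $8$.
\end{theorem}

For $d=3,5,9$ we have $2^r=4,8,16$, which equals $2(d-1)$. Hence
\begin{equation}\label{oddorder}
2(d-1)[\xi]\ \text{ has odd order for } d\in\{3,5,9\}.
\end{equation}
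The second is the immersion theorem of \cite{Hirsch}.

\begin{theorem}[Hirsch]\label{thm-hirsch}
Let $N$ be a smooth $p$-manifold and let $k\ge1$. If $TN\oplus\nu$ is trivial for some bundle $\nu$ of rank $k$, then $N$ has a smooth immersion into $\R^{p+k}$.
\end{theorem}

To pass from an immersion to an injective map, we squeeze $B$ toward a complex of dimension $h$. The complex is the usual dual of the Fox--Neuwirth stratification (see \cite{BjZ, BZ}). We need more than its homotopy type, so we give the construction.

\begin{lemma}\label{lem-spine}
The manifold $B$ is homotopy equivalent to a finite CW complex of dimension at most $h$. Moreover, there is a compact set $K\subset B$ with the following properties.
\begin{enumerate}
\item $K$ is a finite union of smooth images of open simplices of dimension at most $h$.
\item For every neighborhood $U$ of $K$, there is an injective, locally bi-Lipschitz map $B\to U$.
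\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{type} of a nonzero vector in $\R^d$ is the position and sign of its first nonzero coordinate. The zero vector has a type of its own. Partition $V=\{x\in(\R^d)^n\mid\sum_i x_i=0\}$ into strata according to the types of all the differences $x_i-x_j$.

Each stratum is a convex cone given by linear equations and strict linear inequalities, and its closure is obtained by making the inequalities weak. Whether a point satisfies the resulting conditions depends only on the types of its differences, so the closure is a union of strata. Write $\sigma<\tau$ if $\sigma\subset\overline\tau\setminus\tau$. This implies $\dim\sigma<\dim\tau$. The set $\{0\}$ is a stratum. In each other stratum $\sigma$ choose a point $v_\sigma$, in such a way that $v_{\pi\sigma}=\pi v_\sigma$ for $\pi\in S_n$. This is possible by averaging over stabilizers.

We claim that each nonzero $x\in V$ has a unique expression
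\begin{equation}\label{chain}
x=t_0v_{\sigma_0}+\cdots+t_lv_{\sigma_l},\qquad t_j>0,\quad \{0\}<\sigma_0<\cdots<\sigma_l,
\end{equation}
and that $x\in\sigma_l$. Let $\tau$ be the stratum of $x$. There is exactly one $t>0$ with $x-tv_\tau\in\overline\tau\setminus\tau$, namely the minimum of $\lambda(x)/\lambda(v_\tau)$ over the strict inequalities $\lambda>0$ that define $\tau$. Existence follows by induction on $\dim\tau$. Conversely, a sum as in (\ref{chain}) lies in $\sigma_l$, and removing its last term leaves a point of $\overline{\sigma_l}\setminus\sigma_l$. So $\sigma_l=\tau$ and $t_l=t$, and uniqueness also follows by induction.

By the claim, the vectors $v_\sigma$ along a chain are linearly independent, and the cones that they span triangulate $V$. In particular the coefficients in (\ref{chain}) are piecewise linear, and hence Lipschitz, functions of $x$.

Call a stratum \emph{regular} if it lies in $F$. Sort the points of a cloud in a regular stratum lexicographically. The $n-1$ consecutive differences are then coordinates on $V$, and their types determine the types of all differences. Each of them can be rescaled independently by a positive factor. So a regular stratum has dimension between $n-1$ and $d(n-1)$, and a chain of regular strata has at most $h+1$ members.

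Let $\widetilde K\subset F$ be the set of unit vectors of the form (\ref{chain}) with all $\sigma_j$ regular. It is the radial projection of a finite simplicial complex of dimension at most $h$, on which $S_n$ acts freely and simplicially. Hence $K:=\widetilde K/S_n$ is a finite CW complex of dimension at most $h$, and it satisfies (1).

Write $x\in F$ as $x=a+b+c$. Here $c$ is the cloud with all points at the centroid of $x$, while $a$ and $b$ collect the regular and the non-regular terms in the expression (\ref{chain}) for $x-c$. The last term is regular, so $a\ne0$. The straight line from $x$ to $a/|a|$ stays in $F$, and this gives an equivariant deformation retraction of $F$ onto $\widetilde K$. For $\ve>0$ define
$$
S_\ve(x):=\Big(1+\frac{\ve|a|}{1+|a|}\Big)\frac{a}{|a|}+\frac{\ve b}{1+|b|}+\frac{\ve c}{1+|c|}.
$$
This is an equivariant, locally Lipschitz map from $F$ to $F$, whose image lies within $3\ve$ of $\widetilde K$. By uniqueness in (\ref{chain}), the three summands are the three parts of $S_\ve(x)$, so they are Lipschitz functions of $S_\ve(x)$. From them we recover $a$, $b$ and $c$ by locally Lipschitz formulas. Hence $S_\ve$ is injective and locally bi-Lipschitz, and for small $\ve$ it induces the map in (2).
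\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-key}]
Let
$$
k:=(d-2)(n-1)+\prt(n).
$$
Since $d$ is odd, $k$ is odd. We have $M=nd+k$, $h\le 2k$ and $M\ge 2h+1$.

By Lemma \ref{lem-spine} and (\ref{oddorder}), we may apply Theorem \ref{thm-odd} on $B$ with
$$
\beta=(d-2)\zeta\oplus\R^{\prt(n)},\qquad \gamma=-2(d-1)[\xi].
$$
We obtain a bundle $\nu$ of rank $k$ with $[\nu]=-d[\xi]=-[TB]$. The bundle $TB\oplus\nu$ is stably trivial and has rank greater than $h$, so it is trivial. Theorem \ref{thm-hirsch} gives an immersion $g:B\to\R^M$.

We now perturb $g$ to make it injective on $K$. Fix a smooth injective map $j:B\to\R^N$, for some large $N$. For an $M\times N$ matrix $L$, put $g_L:=g+Lj$. Let $p$ and $q$ be two of the parametrizations in Lemma \ref{lem-spine}(1), possibly equal. If $p(s)\ne q(s')$, then the equation $g_L(p(s))=g_L(q(s'))$ imposes $M$ independent affine conditions on $L$. So the triples $(s,s',L)$ with $p(s)\neq q(s')$ that solve it form a manifold of dimension at most
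$$
2h+MN-M<MN.
$$
Its projection to the space of matrices has measure zero. Thus $g_L$ is injective on $K$ for almost every $L$.

Choose such an $L$ so small that the derivative of $g_L$ is still injective at every point of the compact set $K$. A smooth map that is injective and immersive on a compact set is an embedding on some neighborhood $U$ of that set. Composing $g_L$ with the map $B\to U$ of Lemma \ref{lem-spine}(2) proves the theorem.
\end{proof}

\section{A shorter proof of Theorem \ref{thm-key} for two points in $\R^3$}\label{sec-two}

For $n=2$ and $d=3$, Theorem \ref{thm-key} asks for seven features, and these can be seen directly. An unordered pair of distinct points is determined by its direction $\ell\in\RP^2$, its midpoint and the logarithm of its length. So $B$ is diffeomorphic to $\RP^2\times D$, where $D$ is the open unit ball in $\R^4$.

Let $b:\RP^2\to\R^3$ be Boy's immersion, and let $e:\RP^2\to\R^4$ be a smooth embedding. Since $b$ is locally injective, the pairs $\ell\ne\ell'$ with $b(\ell)=b(\ell')$ form a compact set. Choose $\ve>0$ such that $|e(\ell)-e(\ell')|\ge2\ve$ on this set, and define
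$$
f(\ell,p):=\big(b(\ell),\ e(\ell)+\ve p\big)\in\R^7.
$$
This map is an immersion. If $f(\ell,p)=f(\ell',p')$, then $b(\ell)=b(\ell')$ and $|e(\ell)-e(\ell')|<2\ve$. Hence $\ell=\ell'$, and then $p=p'$.

\section{Proof of Theorem \ref{thm-main}}\label{sec-main}

For the lower bound we use a well-known Borsuk--Ulam theorem for sphere bundles (cf.\ \cite{Dold}). Cohomology in this section has coefficients in $\Z/2$. We write $w(E)$ for the total Stiefel--Whitney class of $E$, and $\overline w(E)=w(E)^{-1}$.

\begin{lemma}\label{lem-bu}
Let $E$ be a Euclidean vector bundle of rank $N$ over a closed manifold $T$, with $\overline w_j(E)\ne0$. If $M<N+j$, then every continuous map $\Phi:S(E)\to\R^M$ with $\Phi(-v)=-\Phi(v)$ has a zero.
\end{lemma}

\begin{proof}
Let $t$ be the first Stiefel--Whitney class of the tautological line bundle on the projective bundle $P(E)$. The map $\Phi$ is a section of the sum of $M$ copies of this line bundle. If it has no zero, then $t^M=0$.

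By the Leray--Hirsch theorem, $H^*(P(E))$ is free over $H^*(T)$ on $1,t,\ldots,t^{N-1}$, with the relation $\sum_i w_i(E)t^{N-i}=0$. Let $c_s$ be the coefficient of $t^{N-1}$ in $t^{N-1+s}$. Then $c_0=1$, and multiplying the relation by $t^{s-1}$ gives $\sum_{i\le s}w_i(E)c_{s-i}=0$ for $s\ge1$. Hence $c_s=\overline w_s(E)$. So $t^{N-1+j}\ne0$, which contradicts $t^M=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The upper bound is Theorem \ref{thm-key}, since an injective, locally bi-Lipschitz map is bi-Lipschitz on compact sets.

For the lower bound we use the familiar family of clouds built from nested antipodal pairs (see \cite{Gromov, BCCLZ}). Write $n=2^{r_1}+\cdots+2^{r_\alpha}$ with $\alpha=\alpha(n)$, and regard $1,\ldots,n$ as the leaves of $\alpha$ complete binary trees of heights $r_1,\ldots,r_\alpha$. These trees have $m:=n-\alpha$ internal vertices in total.

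For an internal vertex $z$, let $|z|\ge0$ be its depth. Let $y_z\in\R^n$ be $1$ on the leaves under its left child, $-1$ on the leaves under its right child, and $0$ elsewhere. The vectors $y_z$ form an orthogonal basis of the space $H\subset\R^n$ of vectors that sum to zero on each tree. Let $W\subset S_n$ be the product of the automorphism groups of the trees. It has order $2^m$, and it permutes the vectors $\pm y_z$, preserving depth.

Identify $(\R^d)^n$ with $\R^n\otimes\R^d$, and let $e_1$ be the first basis vector of $\R^d$. Let $x^0$ be the cloud that puts all leaves of the $j$th tree at $4je_1$. Define
$$
\widetilde T:=\Big\{x^0+\sum_z 3^{-|z|}\,y_z\otimes u_z\ \Big|\ u_z\in S^{d-1}\Big\}\cong (S^{d-1})^m.
$$
In such a cloud, leaves of different trees are at distance at least $1$. Two leaves whose last common ancestor is $z$ are at distance at least
$$
2\cdot3^{-|z|}-2\sum_{l>|z|}3^{-l}=3^{-|z|}.
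$$
So $\widetilde T$ is a $W$-invariant submanifold of $F$, and $T:=\widetilde T/W$ is a closed manifold of dimension $(d-1)m$. Under the natural map $T\to B$, the bundle $\xi$ pulls back to $\eta\oplus\R^\alpha$, where $\eta:=\widetilde T\times_W H$ has rank $m$.

Deleting the first coordinate of every point of $x-x^0$ gives a $W$-equivariant map $\widetilde T\to H\otimes\R^{d-1}$, that is, a section of $(d-1)\eta$. It vanishes exactly when $u_z=\pm e_1$ for all $z$. These $2^m$ zeros are nondegenerate, and they form a single orbit because $W$ acts freely. So the section has exactly one zero on $T$, and
\begin{equation}\label{top}
w_m(\eta)^{d-1}\ne0.
\end{equation}

By (\ref{oddorder}), an odd power of $w(\eta)^{2(d-1)}$ equals $1$. The classes in $H^*(T)$ with constant term $1$ form a finite $2$-group under multiplication, so $w(\eta)^{2(d-1)}=1$. Let
$$
E:=\widetilde T\times_W(\R^d)^n=d\eta\oplus\R^{d\alpha},
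$$
a bundle of rank $nd$. Then $\overline w(E)=w(\eta)^{-d}=w(\eta)^{d-2}$, and (\ref{top}) gives
$$
\overline w_{(d-2)m}(E)=w_m(\eta)^{d-2}\ne0.
$$

Choose $r>0$ such that the points of every cloud in $\widetilde T$ are at least $4r$ apart. Let $A\subset F$ be the set of all permutations of the clouds $x+rv$ with $x\in\widetilde T$ and $|v|=1$, and put $\ve_0:=2r$. Suppose that $f:A\to\R^M$ is continuous and invariant, with
$$
M<nd+(d-2)m=2(d-1)n-(d-2)\alpha(n).
$$
Then $\Phi[x,v]:=f(x+rv)-f(x-rv)$ is well defined on $S(E)$ and odd in $v$, so it has a zero by Lemma \ref{lem-bu}. At this zero, $f$ identifies $x+rv$ and $x-rv$. These clouds satisfy $|(x+rv)-(x-rv)|=2r$, and every nontrivial permutation matches two points that are at least $4r-2r$ apart. Hence $\dist(x+rv,x-rv)=\ve_0$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm-mult}}\label{sec-mult}

The lower bound comes from the following lemma. Its building block is the classical description of $S^4$ by traceless symmetric matrices, which is associated with the Veronese embedding of $\RP^2$.

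\begin{lemma}\label{lem-sphere}
Let $n\ge1$ and $N=4n-\prt(n)$, and let $\Omega\subset\R^3$ be open and nonempty. There is a continuous map $X:S^{N-1}\to\Omega^n/S_n$ with $X(p)\ne X(-p)$ for all $p$.
\end{lemma}

\begin{proof}
Let $S$ be a traceless symmetric $3\times3$ matrix with middle eigenvalue $\lambda$. The positive part of $S-\lambda I$ has rank at most one, so it equals $uu^\top$ for a vector $u=u(S)$. This vector is determined up to sign, and its class in $\R^3/\pm$ is continuous in $S$. The vectors $u(S)$ and $u(-S)$ are orthogonal, and both vanish only if $S=0$.

To $(c,S)\in\R^3\times\R^5$ assign the multiset $\{c+u(S),\,c-u(S)\}$. If $(c,S)$ and $(-c,-S)$ give the same multiset, then $c=0$ and $u(S)=\pm u(-S)$, so $S=0$.

Now split $\R^N$ into $\lfloor n/2\rfloor$ copies of $\R^8$ and, if $n$ is odd, one copy of $\R^3$. Each copy of $\R^8$ determines a pair as above, and the copy of $\R^3$ determines a single point. On the unit sphere these points are bounded, so fixed similarities move the contributions of the different summands into disjoint balls in $\Omega$. Their union is the required multiset $X(p)$.
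\end{proof}

For the upper bound we use the Haefliger--Weber theorem in its form for polyhedra \cite{Weber}. A map on pairs will be called \emph{odd} if it changes sign when the two entries are exchanged.

\begin{theorem}[Weber]\label{thm-weber}
Let $P$ be a finite simplicial complex of dimension $p$, and let $2M\ge3(p+1)$. Let $P^*\subset P\times P$ be the union of all products of two disjoint closed simplices. If there is a continuous odd map $P^*\to S^{M-1}$, then $P$ has a piecewise linear embedding into $\R^M$.
\end{theorem}

The odd map will be built from the next lemma, which is a variant of the argument of Andreotti--Frankel \cite{AF}.

\begin{lemma}\label{lem-morse}
Let $\mu:\C^n\to\C^n$ be a polynomial map, and let $U=\{(p,q)\in\C^n\times\C^n\mid\mu(p)\ne\mu(q)\}$. The quotient of $U$ by the exchange $(p,q)\mapsto(q,p)$ is homotopy equivalent to a CW complex of dimension at most $3n-1$.
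\end{lemma}

\begin{proof}
The exchange acts freely and holomorphically, so the quotient is a complex manifold of dimension $2n$. Put $G(p,q):=\mu(p)-\mu(q)$. The function
$$
\psi:=|p|^2+|q|^2-\log|G|^2
$$
descends to the quotient, and it is proper and bounded below. The Levi form of $\log|G|^2$ is the pullback of the Fubini--Study form by $[G]:U\to\mathbb{CP}^{n-1}$. It therefore vanishes on the kernel of the derivative of $[G]$. So at every point, the Levi form of $\psi$ is positive definite on a complex subspace $\Lambda$ of dimension $n+1$. These properties persist under perturbations that are small in the strong $C^2$ topology, so we may assume that $\psi$ is a Morse function on the quotient.

At a critical point, the real Hessian $\mathcal H$ satisfies $\mathcal H(v,v)+\mathcal H(iv,iv)>0$ for nonzero $v\in\Lambda$. If $\mathcal H$ is negative definite on a real subspace $\Lambda'\subset\Lambda$, it follows that $\Lambda'\cap i\Lambda'=0$, and so $\dim_\R\Lambda'\le n+1$. Since $\Lambda$ has real codimension $2n-2$, the index is at most $3n-1$. The lemma follows from Morse theory.
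\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-mult}]
Let $f:(\R^3)^n\to\R^M$ be continuous and invariant, with $M<4n-\prt(n)$. For $X$ as in Lemma \ref{lem-sphere}, the Borsuk--Ulam theorem gives a point $p$ with $f(X(p))=f(X(-p))$. This proves the lower bound.

For the upper bound let $P:=([0,1]^3)^n/S_n$. Take an invariant triangulation of the cube $([0,1]^3)^n$ and subdivide it barycentrically twice. Then $P$ is a simplicial complex of dimension $3n$, and the quotient map is simplicial. By compactness there is $\ve>0$ such that $\dist\ge\ve$ on $P^*$. We will construct an odd map $P^*\to S^{5n-1}$ in three steps.

\smallskip
\emph{Step 1: reduction to equal heights.} Write points of $\R^3$ as $(t,z)\in\R\times\C$, and call $t$ the height. The difference of the sorted lists of heights of two multisets is a continuous odd map $P^*\to\R^n$. Let $Z\subset P^*$ be its zero set. It suffices to find a continuous odd map
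$$
\Psi:Z\to S^{4n-1}.
$$
Indeed, by the Tietze theorem and antisymmetrization, $\Psi$ extends to an odd map $P^*\to\R^{4n}$. Together with the difference of heights, this gives an odd map $P^*\to\R^{5n}$ without zeros.

\smallskip
\emph{Step 2: a compatible family of odd maps.} A subset $I\subset\{1,\ldots,n-1\}$ divides $\{1,\ldots,n\}$ into intervals, which we call blocks, by cutting after each $i\in I$. For $z\in\C^n$, let $e_I(z)\in\C^n$ list the elementary symmetric polynomials of the entries of $z$ in each block. If $I\subset J$, then $e_I=\mu_{IJ}\circ e_J$ for a polynomial map $\mu_{IJ}$, given by multiplying the monic polynomials of adjacent blocks. Put
$$
U_{IJ}:=\{(p,q)\in\C^n\times\C^n\mid\mu_{IJ}(p)\ne\mu_{IJ}(q)\}.
$$
If $I\subset I'\subset J'\subset J$, then $\mu_{IJ}=\mu_{II'}\circ\mu_{I'J'}\circ\mu_{J'J}$. So applying $\mu_{J'J}$ to both entries maps $U_{IJ}$ into $U_{I'J'}$.

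For a chain $c=(I_0\subsetneq\cdots\subsetneq I_l)$, let $\Delta_c$ be the $l$-simplex of probability vectors on $c$. We construct continuous maps
$$
\Psi_c:\Delta_c\times U_{I_0I_l}\to S^{4n-1},
$$
odd in $(p,q)$, such that for every subchain $c'$ with largest member $J'$,
\begin{equation}\label{compatible}
\Psi_c(s,p,q)=\Psi_{c'}\big(s,\mu_{J'I_l}(p),\mu_{J'I_l}(q)\big)\qquad\text{for } s\in\Delta_{c'}.
\end{equation}
We use induction on $l$. Formula (\ref{compatible}) prescribes $\Psi_c$ on $\partial\Delta_c\times U_{I_0I_l}$, and the prescriptions on different faces agree by the induction hypothesis. An odd map to $S^{4n-1}$ is a section of a bundle with fiber $S^{4n-1}$ over the quotient by the exchange. The obstructions to extending the section lie in degrees at least $4n$ of the cohomology, with local coefficients, of the pair
$$
(\Delta_c,\partial\Delta_c)\times\big(U_{I_0I_l}/(\Z/2)\big).
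$$
By Lemma \ref{lem-morse}, this cohomology vanishes above degree $l+3n-1$. Since $l\le n-1$, there is no obstruction.

\smallskip
\emph{Step 3: definition of $\Psi$.} Represent a pair in $Z$ by lists $(t_i,z_i)_{i\le n}$ and $(t_i,z'_i)_{i\le n}$ with $t_1\le\cdots\le t_n$. Put $\kappa:=\ve/n^2$. We first observe that
\begin{equation}\label{differ}
e_I(z)\ne e_I(z')\qquad\text{whenever } t_{i+1}-t_i\le\kappa\text{ for all } i\notin I.
\end{equation}
Otherwise we could match the points within each block so that their complex coordinates agree. The two multisets would then be at distance at most $n^{3/2}\kappa<\ve$.

For $\lambda\in(0,\kappa)$ let $I(\lambda):=\{i\mid t_{i+1}-t_i>\lambda\}$. Let $s$ be the distribution of $I(\lambda)$ when $\lambda$ is uniform on $(0,\kappa)$. Then $s$ depends continuously on $t$, and its support is a chain $c=(I_0\subsetneq\cdots\subsetneq I_l)$ with $I_l=\{i\mid t_{i+1}>t_i\}$. By (\ref{differ}) with $I=I_0$, we may define
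$$
\Psi:=\Psi_c\big(s,e_{I_l}(z),e_{I_l}(z')\big).
$$
This is odd. It does not depend on how points of equal height were ordered, because such points lie in the same block of $I_l$.

To check continuity, take a convergent sequence in $Z$. After passing to a subsequence, we may assume that the representing lists converge and that the chain $c$ is constant. In the limit, the gaps outside $I_0$ are still at most $\kappa$. So by (\ref{differ}), the limit of $(s,e_{I_l}(z),e_{I_l}(z'))$ lies in the domain of $\Psi_c$. The support of the limiting $s$ is a subchain of $c$, and (\ref{compatible}) shows that the values of $\Psi$ converge to its value at the limit. This completes the construction.

\smallskip
For $n\ge3$ we have $10n\ge3(3n+1)$, so Theorem \ref{thm-weber} applies. We obtain a piecewise linear separating map $g:([0,1]^3)^n\to\R^{5n}$. Let $o$ be the cloud with all points at the center of the cube. There is a positively homogeneous, piecewise linear map $f:(\R^3)^n\to\R^{5n}$, with finitely many pieces, such that
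$$
g(o+rx)=g(o)+rf(x)\qquad\text{for each $x$ and all small $r>0$.}
$$
Since $o$ is fixed by $S_n$, the map $f$ is invariant and separating on all of $(\R^3)^n$.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec-cor}

We use the standard fact that, when the pooled dimension is unrestricted, networks of the form (\ref{deepsets}) approximate every continuous invariant map uniformly on invariant compact sets (see \cite{Zaheer, DG, Amir}).

\begin{proof}[Proof of Corollary \ref{cor}]
For (1), Theorem \ref{thm-main} gives a continuous invariant $f:F\to\R^{4n}$ and $c>0$ with $|f(x)-f(y)|\ge c\dist(x,y)$ on $C_\delta$. Choose a network $E$ of the form (\ref{deepsets}) with $|E-f|\le c\ve/2$ on $C_\delta$. Let $D(w)$ be a cloud $y\in C_\delta$ that minimizes $|f(y)-w|$. Then $|f(D(E(x)))-f(x)|\le c\ve$, so $E$ is $\ve$-decodable.

Conversely, a similarity of $\R^3$ with some ratio $a>0$ carries the set $A$ of Theorem \ref{thm-main} into $C_\delta$ for all small $\delta$. A continuous invariant encoder with fewer than $4n-\alpha(n)$ outputs then identifies two clouds at distance at least $a\ve_0$. It is not $\ve$-decodable for $\ve<a\ve_0/2$.

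For (2) we use one point as a label, a device due to Syed--Nambiar--Siegel \cite{SNS}. Apply Lemma \ref{lem-sphere} to $n-1$ points in the open lower half of the cube. This gives a map $X$ on $S^{N-1}$ with $N\ge4n-5$. By compactness, $S^{N-1}$ is covered by closed sets $G_1,\ldots,G_q$ with $X(G_j)\cap X(-G_j)=\emptyset$. Choose distinct points $y_1,\ldots,y_q$ in the open upper half of the cube, and define
$$
A^\pm:=\bigcup_{j=1}^q\big\{X(\pm p)\cup\{y_j\}\ \big|\ p\in G_j\big\}.
$$
These are disjoint compact sets of multisets, so there is a continuous invariant $f_*$ with values in $[0,1]$ that equals $1$ on $A^+$ and $0$ on $A^-$.

If $M<N$, the Borsuk--Ulam theorem gives a point $p$ such that the sums of $\phi$ over $X(p)$ and over $X(-p)$ agree. Choose $j$ with $p\in G_j$. The sums still agree after $y_j$ is added to both multisets. So $\rho(\sum_i\phi(x_i))$ takes the same value at a point of $A^+$ and at a point of $A^-$, and at one of them it differs from $f_*$ by at least $1/2$.
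\end{proof}

\begin{thebibliography}{99}

\bibitem{Amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym, \emph{Neural injective functions for multisets, measures and graphs via a finite witness theorem}, NeurIPS 2023, arXiv:2306.06529.

\bibitem{AF} A. Andreotti and T. Frankel, \emph{The Lefschetz theorem on hyperplane sections}, Ann. of Math. \textbf{69} (1959), 713--717.

\bibitem{Arora} R. Arora, A. Basu, P. Mianjy and A. Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, ICLR 2018.

\bibitem{BHS} R. Balan, N. Haghani and M. Singh, \emph{Permutation invariant representations with applications to graph deep learning}, Appl. Comput. Harmon. Anal. (2025).

\bibitem{BjZ} A. Bj\"orner and G. M. Ziegler, \emph{Combinatorial stratification of complex arrangements}, J. Amer. Math. Soc. \textbf{5} (1992), 105--149.

\bibitem{BCCLZ} P. V. M. Blagojevi\'c, F. R. Cohen, M. C. Crabb, W. L\"uck and G. M. Ziegler, \emph{Equivariant cohomology of configuration spaces mod 2: the state of the art}, Lecture Notes in Math. 2282, Springer, 2021.

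\bibitem{BLZ} P. V. M. Blagojevi\'c, W. L\"uck and G. M. Ziegler, \emph{On highly regular embeddings}, Trans. Amer. Math. Soc. \textbf{368} (2016), 2891--2912.

\bibitem{BZ} P. V. M. Blagojevi\'c and G. M. Ziegler, \emph{Convex equipartitions via equivariant obstruction theory}, Israel J. Math. \textbf{200} (2014), 49--77.

\bibitem{CCKN} F. R. Cohen, R. L. Cohen, N. J. Kuhn and J. Neisendorfer, \emph{Bundles over configuration spaces}, Pacific J. Math. \textbf{104} (1983), 47--54.

\bibitem{CH} F. R. Cohen and D. Handel, \emph{$k$-regular embeddings of the plane}, Proc. Amer. Math. Soc. \textbf{72} (1978), 201--204.

\bibitem{Dold} A. Dold, \emph{Parametrized Borsuk--Ulam theorems}, Comment. Math. Helv. \textbf{63} (1988), 275--285.

\bibitem{DG} N. Dym and S. J. Gortler, \emph{Low-dimensional invariant embeddings for universal geometric learning}, Found. Comput. Math. \textbf{25} (2025), 375--415.

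\bibitem{DWTLB} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan, \emph{Quantitative bounds for sorting-based permutation-invariant embeddings}, arXiv:2510.22186.

\bibitem{Gromov} M. Gromov, \emph{Isoperimetry of waists and concentration of maps}, Geom. Funct. Anal. \textbf{13} (2003), 178--215.

\bibitem{Hirsch} M. W. Hirsch, \emph{Immersions of manifolds}, Trans. Amer. Math. Soc. \textbf{93} (1959), 242--276.

\bibitem{Joshi} C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen and P. Li\`o, \emph{On the expressive power of geometric graph neural networks}, ICML 2023.

\bibitem{Sjerve} D. Sjerve, \emph{Geometric dimension of vector bundles over lens spaces}, Trans. Amer. Math. Soc. \textbf{134} (1968), 545--557.

\bibitem{SNS} A. Syed, A. Nambiar and J. W. Siegel, \emph{Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling}, arXiv:2605.08377.

\bibitem{Wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner, \emph{Universal approximation of functions on sets}, J. Mach. Learn. Res. \textbf{23} (2022), no.~151.

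\bibitem{Weber} C. Weber, \emph{Plongements de poly\`edres dans le domaine m\'etastable}, Comment. Math. Helv. \textbf{42} (1967), 1--27.

\bibitem{Zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov and A. Smola, \emph{Deep Sets}, NeurIPS 2017.

\end{thebibliography}

\end{document}
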